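\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}

\title{A short proof of corrected error bounds for proper orthogonal decomposition with solution and time derivative snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proper orthogonal decomposition reduces a system of ODEs by projecting it onto the leading singular vectors of a snapshot matrix. Kostova, Oxberry, Chand and Arrighi bounded the resulting error by a multiple of the first neglected singular value plus a term in the snapshot spacing. That term has order two for solution snapshots and order four when time derivatives are added. We give a short proof, in which one elementary maximum principle replaces both interpolation remainder formulas. As in the original work, the bounds concern the solution that supplied the snapshots, and they require a Lipschitz constant and a bound on its second, respectively fourth, derivative. The printed statements are false in two respects, as we show by counterexamples. The bounds must be maximized over the snapshot intervals up to the current one, and one coefficient is too small for spacings above about $36.83$. With these two corrections we obtain the printed constants or better ones.
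\end{abstract}

\section{Introduction}

Simulating a large system of differential equations is expensive, yet its solutions often stay close to a subspace of small dimension. Proper orthogonal decomposition (POD) \cite{sirovich} looks for such a subspace among the singular vectors of a matrix of snapshots. Projecting the equations onto the first $l$ of these vectors gives a reduced order model (ROM). An a priori bound for its error has to account for the discarded singular vectors and for the behavior of the solution between snapshots.

Kunisch and Volkwein \cite{kv} obtained bounds of this kind for parabolic problems, and Rathinam and Petzold \cite{rp} analyzed the error for ODEs. The role of difference quotients among the snapshots was studied in \cite{iw,koc,gn}. Garc\'ia-Archilla, John and Novo \cite{gjn} proved continuous-in-time bounds for reaction-diffusion equations with equally spaced derivative snapshots. Their analysis uses Lagrange interpolation in time and the sum of all neglected eigenvalues.

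Our subject is the pair of bounds of Kostova, Oxberry, Chand and Arrighi \cite[Propositions 3.2 and 3.3]{koca}. These allow arbitrary snapshot times $0=t_1<\dots<t_m=T$ and involve only the first neglected singular value. Method 1 uses a matrix $\bY$ of solution snapshots, and Method 2 uses a matrix $\bZ$ that also contains the time derivatives. For the sampled solution and $t\in[t_i,t_{i+1}]$, the bounds are printed as
\begin{align}
\|\be^Y(t)\|&\le\Bigl[2\sigma^Y_{l+1}+\frac{\Psi_i\Delta_i^2}{8}\Bigr]e^{\Lambda t},\label{old1}\\
\|\be^Z(t)\|&\le\Bigl[\Bigl(\frac{59}{54}+\frac{4}{27}\Delta_i\Bigr)\sigma^Z_{l+1}+\frac{\Phi_i\Delta_i^4}{384}\Bigr]e^{\Lambda t}.\label{old2}
\end{align}
Here $\Delta_i=t_{i+1}-t_i$, the constants $\Psi_i$ and $\Phi_i$ bound the second and fourth derivatives of the solution, and $\Lambda$ is a Lipschitz constant for the projected vector field. The derivation in \cite{koca}, the only one we have seen, combines a three-block splitting of the singular value decomposition, an integral Gronwall theorem, the Lagrange and Hermite remainder formulas, and estimates of the Hermite basis polynomials. Our numbering and our corrections refer to the arXiv text. We have not examined the later journal article \cite{ko}.

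Neither bound can be proved exactly as printed. Error created on earlier intervals persists, so each bracket must be replaced by its maximum over the intervals $j\le i$. (The Gronwall step \cite[(3.13)]{koca} does contain a maximum over time, which is later dropped.) In addition, the coefficient of $\sigma^Z_{l+1}$ is too small when $\Delta_i>\Delta_*\approx36.83$. Under the hypotheses of \cite{koca}, recalled below, we prove the bounds with the maximum in place and with the coefficients
\[
1\quad\text{for }\sigma^Y_{l+1},\qquad\qquad \sqrt{1+\Delta_j^2/32}\quad\text{for }\sigma^Z_{l+1},
\]
for all spacings. We also recover the printed coefficient of $\sigma^Z_{l+1}$ for every spacing up to $\Delta_*$, that is, whenever it is valid.

The idea is to follow the solution along a single discarded direction. The snapshots of this scalar function have Euclidean norm at most $\sigma_{l+1}$. After an explicit polynomial is subtracted, the function is largest at an endpoint of the snapshot interval, where it is already controlled. The tools are classical. The fourth order maximum principle is a weak form of that of Chow, Dunninger and Lasota \cite{cdl}, and proofs of such principles by counting inflection points appear in Korman \cite{korman}. Splitting the error along and across the reduced space is as in \cite{rp}, and the energy estimate is the customary one (compare \cite{kv,gjn}). Our contribution is the short route to the bounds, together with the corrections. No cited result is needed in the proofs.

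Section 2 fixes notation and proves two elementary facts. Section 3 derives the bounds. Section 4 gives the two counterexamples.

\section{Notation and background}

Vectors and matrices are set in bold, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean. Let $\by:[0,T]\to\mathbb R^n$ be a solution of
\begin{equation}\label{fom}
\dot\bx=\ff(\bx,t).
\end{equation}

\begin{assumption}\label{a1}
The functions $\ff$ and $\partial\ff/\partial\bx$ are continuous on $\mathbb R^n\times[0,T]$, and $\partial\ff/\partial t$ is continuous for $0<t<T$.
\end{assumption}

Thus $\by\in C^1[0,T]\cap C^2(0,T)$.

\subsection{The two sets of snapshots}

Fix times $0=t_1<\dots<t_m=T$, put $\Delta_j=t_{j+1}-t_j$, and form the matrices
\[
\bY=[\,\by(t_1)\ \cdots\ \by(t_m)\,],\qquad
\bZ=[\,\by(t_1)\ \cdots\ \by(t_m)\ \ \dot\by(t_1)\ \cdots\ \dot\by(t_m)\,].
\]
Let $\bX$ be either of them. Let $\bu_1,\dots,\bu_n$ be orthonormal eigenvectors of $\bX\bX^T$, with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_n^2$, where $\sigma_k\ge0$ and $\sigma_{n+1}=0$. Given $l\le n$, let $\bP$ be the orthogonal projection onto the span of $\bu_1,\dots,\bu_l$, and let $\bP^\perp=\mathbf I-\bP$. A superscript $Y$ or $Z$ identifies the matrix when necessary.

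\subsection{A projection estimate}

Every unit vector $\bv$ with $\bP\bv=0$ satisfies
\begin{equation}\label{svd}
\|\bX^T\bv\|^2=\sum_{k>l}\sigma_k^2\langle\bv,\bu_k\rangle^2\le\sigma_{l+1}^2 .
\end{equation}
The entries of $\bX^T\bv$ are the inner products of $\bv$ with the snapshots.

\subsection{A maximum principle}

\begin{proposition}\label{mp}
Let $\psi\in C^1[0,1]\cap C^2(0,1)$. Suppose that either
\[
\text{\rm(i)}\ \ \psi''\ge0,\qquad\text{or}\qquad
\text{\rm(ii)}\ \ \psi''\text{ is concave and }\psi'(0)=\psi'(1)=0.
\]
Then $\psi\le\max\{\psi(0),\psi(1)\}$.
\end{proposition}

\begin{proof}
If some value of $\psi$ exceeds both endpoint values, the mean value theorem gives $0<a<b<1$ with $\psi'(a)>0>\psi'(b)$. Hence $\psi''<0$ somewhere in $(a,b)$, which contradicts (i). If $\psi'(0)=\psi'(1)=0$, then also $\psi''>0$ somewhere in $(0,a)$ and somewhere in $(b,1)$. A concave function cannot take the signs $+,-,+$ in this order, which contradicts (ii).
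\end{proof}

\section{Error bounds for the two reduced models}

\subsection{An upper bound for a general projection}

The ROM solution $\by_{\bP}$, written in the coordinates of $\mathbb R^n$, is defined by
\begin{equation}\label{rom}
\dot\by_{\bP}=\bP\ff(\by_{\bP},t),\qquad \by_{\bP}(0)=\bP\by(0).
\end{equation}
As in \cite{koca}, we suppose that it exists on $[0,T]$. Put $\be=\by-\by_{\bP}$, and let $\Lambda\ge0$ be any constant with
\begin{equation}\label{lip}
\|\bP[\ff(\by(t),t)-\ff(\by_{\bP}(t),t)]\|\le\Lambda\|\be(t)\|,\qquad 0\le t\le T.
\end{equation}
The constant of \cite[(3.8)]{koca} has this property. So does the maximum of $\|\bP\,\partial\ff/\partial\bx\|$ over the segments joining $\by(t)$ to $\by_{\bP}(t)$.

Fix $t$, and set $G=\max_{[0,t]}\|\bP^\perp\by\|$ and $E=G^2+\|\bP\be\|^2$. Since $\bP^\perp\be=\bP^\perp\by$, we have $\|\be\|^2\le E$ on $[0,t]$. The left side of \eqref{lip} is $\|\bP\dot\be\|$, so on this interval
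\[
\dot E=2\langle\bP\be,\bP\dot\be\rangle\le2\Lambda\|\be\|^2\le2\Lambda E,\qquad E(0)=G^2 .
\]
Therefore $E(t)\le G^2e^{2\Lambda t}$, and
\begin{equation}\label{stab}
\|\be(t)\|\le e^{\Lambda t}\max_{0\le\tau\le t}\|\bP^\perp\by(\tau)\| .
\end{equation}

\subsection{Error bounds for the sampled solution}

It remains to bound $\|\bP^\perp\by(\tau)\|$ for $\tau\in[t_j,t_{j+1}]$, and we may suppose that it is nonzero. Write $\Delta=\Delta_j$ and define
\[
\bv=\frac{\bP^\perp\by(\tau)}{\|\bP^\perp\by(\tau)\|},\qquad
\phi(s)=\langle\bv,\by(t_j+s\Delta)\rangle,\qquad w=s(1-s),\qquad 0\le s\le1 .
\]
Then \eqref{svd} applies to $\bv$, and $0\le w\le\frac14$. Since $\|\bP^\perp\by(\tau)\|=\langle\bv,\by(\tau)\rangle$ is a value of $\phi$, an upper bound for $\phi$ is all we need. Let $M=\max\{\phi(0),\phi(1)\}$.

\subsubsection{Method 1: solution snapshots alone}

Take $\bX=\bY$, and let $\|\ddot\by\|\le\Psi_j$ on $(t_j,t_{j+1})$. By \eqref{svd}, $M\le\sigma^Y_{l+1}$. The function $\psi=\phi-\frac12\Psi_j\Delta^2w$ has the same endpoint values as $\phi$, and $\psi''=\phi''+\Psi_j\Delta^2\ge0$. Proposition \ref{mp}(i) gives
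\[
\phi\le M+\tfrac12\Psi_j\Delta^2w\le\sigma^Y_{l+1}+\frac{\Psi_j\Delta^2}{8}.
\]
Together with \eqref{stab}, this proves the first bound.

\begin{proposition}\label{p1}
Let Assumption \ref{a1} hold. Let the ROM \eqref{rom} built from $\bY$ have a solution on $[0,T]$ satisfying \eqref{lip}, and let $\|\ddot\by\|\le\Psi_j$ on each $(t_j,t_{j+1})$. Then, for $t\in[t_i,t_{i+1}]$,
\[
\|\be^Y(t)\|\le e^{\Lambda t}\max_{j\le i}\Bigl[\sigma^Y_{l+1}+\frac{\Psi_j\Delta_j^2}{8}\Bigr].
\]
\end{proposition}

\subsubsection{Method 2: solution and time derivative snapshots}

\begin{assumption}\label{a2}
The function $\dot\by(t)=\ff(\by(t),t)$ has three continuous derivatives on $(0,T)$.
\end{assumption}

Take $\bX=\bZ$, and let $\|\by^{(4)}\|\le\Phi_j$ on $(t_j,t_{j+1})$. Write $\phi'(0)=\Delta p$ and $\phi'(1)=\Delta q$. The numbers $M,p,q$ occupy three different positions in $\bZ^T\bv$, so \eqref{svd} gives $M^2+p^2+q^2\le(\sigma^Z_{l+1})^2$. The polynomial
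\[
B(s)=\Delta w\,[(1-s)p-sq]+\tfrac1{24}\Phi_j\Delta^4w^2
\]
vanishes at $0$ and $1$, has the same slopes there as $\phi$, and satisfies $B''''=\Phi_j\Delta^4\ge\phi''''$. Proposition \ref{mp}(ii) therefore applies to $\psi=\phi-B$. By the Cauchy--Schwarz inequality and the identity $s^2+(1-s)^2=1-2w$,
\[
\phi\le M+B\le\sigma^Z_{l+1}\sqrt{1+\Delta^2w^2(1-2w)}+\tfrac1{24}\Phi_j\Delta^4w^2 .
\]
The right side is nondecreasing in $w\in[0,\frac14]$. Setting $w=\frac14$ and using \eqref{stab} proves the second bound.

\begin{proposition}\label{p2}
Let Assumptions \ref{a1} and \ref{a2} hold. Let the ROM \eqref{rom} built from $\bZ$ have a solution on $[0,T]$ satisfying \eqref{lip}, and let $\|\by^{(4)}\|\le\Phi_j$ on each $(t_j,t_{j+1})$. Then, for $t\in[t_i,t_{i+1}]$,
\[
\|\be^Z(t)\|\le e^{\Lambda t}\max_{j\le i}\Bigl[\sigma^Z_{l+1}\sqrt{1+\frac{\Delta_j^2}{32}}+\frac{\Phi_j\Delta_j^4}{384}\Bigr].
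\]
\end{proposition}

\subsection{Remarks on the bounds}

The proof is complete. The following remarks compare it with the printed statements.

\medskip\noindent
(a) The bracket in Proposition \ref{p1} never exceeds the one in \eqref{old1}. For Method 2, the estimate \cite[(3.24)]{koca} has the coefficient $\frac{59}{54}+\frac8{27}\Delta$, and a factor $2$ is lost in passing from there to \eqref{old2}. Our coefficient is smaller than $\frac{59}{54}+\frac8{27}\Delta$ for every $\Delta$. For the printed one, squaring shows that
\[
\sqrt{1+\Delta^2/32}\le\tfrac{59}{54}+\tfrac4{27}\Delta
\quad\Longleftrightarrow\quad 217\Delta^2-7552\Delta-4520\le0 ,
\]
which holds for $0<\Delta\le35$.

\medskip\noindent
(b) One more term in $B$ settles the remaining spacings. Let $\theta=s^2(3-2s)$, a cubic that rises from $0$ to $1$ with zero slope at both ends. The function $\psi=\phi-B-(\phi(1)-\phi(0))\theta$ still satisfies (ii), and $\psi(0)=\psi(1)=\phi(0)$. Hence $\phi\le(1-\theta)\phi(0)+\theta\phi(1)+B$. By \eqref{svd}, $\phi(0)^2+\phi(1)^2+p^2+q^2\le(\sigma^Z_{l+1})^2$. Since $\theta(1-\theta)=w^2(3+4w)$, the Cauchy--Schwarz inequality now gives $\sigma^Z_{l+1}$ the coefficient $\sqrt{F(w)}$, where
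\[
F(w)=1-2w^2(3+4w)+\Delta^2w^2(1-2w).
\]
For $\Delta\ge6$ and $0\le w\le\frac14$ we have $F'(w)=2w[\Delta^2(1-3w)-6-12w]\ge0$, so $F\le F(\frac14)=\frac12+\Delta^2/32$. On each interval with $\Delta_j\ge6$, the coefficient in Proposition \ref{p2} can thus be lowered to $\sqrt{\frac12+\Delta_j^2/32}$. Squaring again,
\begin{equation}\label{star}
\sqrt{\tfrac12+\Delta^2/32}\le\tfrac{59}{54}+\tfrac4{27}\Delta
\quad\Longleftrightarrow\quad \Delta\le\Delta_* ,
\end{equation}
where $\Delta_*\approx36.83$ is the positive root of $217\Delta^2-7552\Delta-16184$.

\medskip\noindent
(c) Consequently \eqref{old1} holds with its bracket maximized over $j\le i$. So does \eqref{old2}, provided that $\Delta_j\le\Delta_*$ for $j\le i$. With the same proviso for \eqref{old2}, both hold exactly as printed whenever the $i$-th bracket is the largest so far. This is the case, for instance, for equally spaced snapshots with a common derivative bound on $[0,T]$.

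\section{Examples}

Two explicit systems show that the corrections are necessary. Both are smooth, and both use $l=1$. Zero coordinates are appended only to meet the convention $2m\le n$ of \cite{koca}.

\subsection{Example A: earlier intervals cannot be ignored}

Let $\eta\ge0$ be a smooth function on $\mathbb R$ that vanishes outside $(0,1)$ and is not identically zero. In $\mathbb R^6$ take
\[
\ff(\bx,t)=(x_2,\ \dot\eta(t),\ 0,\dots,0)^T,\qquad
\by(t)=\Bigl(1+\int_0^t\eta,\ \ \eta(t),\ 0,\dots,0\Bigr)^T,
\]
with snapshot times $0,1,T$, where $1<T\le2$. The solution snapshots lie on the first coordinate axis, and the derivative snapshots are zero. For both methods, $\bP$ is therefore the projection onto that axis, $\sigma_2=0$, and we may take $\Lambda=1$. The ROM solution is the constant $\by(0)$, so
\[
\|\be(t)\|=\int_0^1\eta>0\qquad\text{for }1\le t\le T.
\]
But $\by$ is constant on $[1,T]$. Thus $\Psi_2=\Phi_2=0$ are admissible, and the right sides of \eqref{old1} and \eqref{old2} vanish there.

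Taking derivative bounds over all of $[0,T]$, as \cite[(3.22)]{koca} literally does for $\Phi_i$, does not help. The right sides on the second interval then tend to zero as $T\downarrow1$, while the error is unchanged.

\subsection{Example B: the coefficient for Method 2}

In $\mathbb R^4$ take the snapshot times $0$ and $T$, and
\[
\ff(\bx,t)=(4,\ T-2t,\ 0,\ 0)^T,\qquad \by(t)=(4t-2T,\ \ 4+t(T-t),\ 0,\ 0)^T.
\]
The nonzero rows of $\bZ$ are $(-2T,2T,4,4)$ and $(4,4,T,-T)$. They are orthogonal and the first is longer. Hence $\bP$ projects onto the first axis and $\sigma_2^Z=\sqrt{2T^2+32}$. Since $\ff$ does not depend on $\bx$ and $\by$ is quadratic, we have $\by_{\bP}=\bP\by$ and may take $\Lambda=\Phi_1=0$. Then
\[
\|\be^Z(T/2)\|=4+\frac{T^2}{4}=\sigma_2^Z\sqrt{\frac12+\frac{T^2}{32}} .
\]
So the coefficient in Remark (b) is the best possible for spacings of at least $6$. By \eqref{star}, the bound \eqref{old2} fails for every $T>\Delta_*$, even with a single snapshot interval.

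\section{Discussion}

The two bounds have a common source. Inequality \eqref{svd} controls all the endpoint data of a scalar function at once, and Proposition \ref{mp} carries this control into the interval. The comparison polynomials are related to the interpolants of \cite{koca}, and $1/8$ and $1/384$ are the classical interpolation constants. Here, however, one only checks the endpoint data and the highest derivative of each polynomial, and no remainder theorem is involved. Working with a scalar function also avoids the vector-valued mean value formulas with a single intermediate point used in \cite{koca}, which do not hold in general.

The main conclusion of \cite{koca} survives the corrections. For a sufficiently smooth solution, derivative snapshots raise the order of the spacing term in the bound from two to four. The limitations also remain: the bounds concern only the sampled solution, and the factor $e^{\Lambda t}$ can be very pessimistic for stiff dissipative systems.

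\end{document}
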